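# ON DVORETZKY THEOREMS WITH TARGETS CHOSEN IN HINDSIGHT

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $H$ be a real separable Hilbert space and $\{\mathcal B_n\}$ an increasing sequence of $\sigma$-fields. Let $X_n$ and $T_n$ be $\mathcal B_n$-measurable random elements of $H$, linked by

$$X_{n+1}=T_n+U_n. \tag{1}$$

Here $T_n$ stands for the image of $X_n$ under a random transformation, and $U_n$ is noise. For $1\le p\le2$ we call (1) a *$p$-process* if

$$\sum E\|U_n\|^p<\infty,\qquad \sum\|E[U_n\mid\mathcal B_n]\|<\infty\quad\text{a.s.} \tag{2}$$

Let $d_K$ be the distance to a non-empty compact set $K$, and let $\alpha>0$. A sample path is *driven towards* $(K,\alpha)$ if for all large $n$

$$d_K(T_n)^2\le\max[\alpha,\ (1+\beta_n)d_K(X_n)^2-\gamma_n], \tag{3}$$

with some $\beta_n,\gamma_n\ge0$ such that $\sum\beta_n<\infty$, and $\sum\gamma_n=\infty$ in case $\{X_n\}$ is bounded. For a 2-process and a fixed point $K=\{\theta\}$, Venter ([15], Theorem 1) deduced from a hypothesis of this form that almost surely

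$$\limsup d_K(X_n)^2\le\alpha. \tag{4}$$

Venter lets the transformations, the coefficients and the index from which (3) holds depend on the sample point. We ask whether the target may depend on it too, and so be known only after the whole path has been seen. Theorems for fixed targets do not decide this, since (3) may have probability zero for each prescribed $K$.

Call a family $\mathcal K$ of compact sets *$p$-admissible* if every $p$-process has a single null set outside which the following holds: for all $K\in\mathcal K$ and $\alpha>0$, a path driven towards $(K,\alpha)$ satisfies (4). Under Venter's noise condition, $p=2$, Theorem 2 gives the following answer.

* One-point sets are admissible in every $H$.
* Finite sets are admissible if and only if $\dim H<\infty$.
* Compact sets are admissible if and only if $\dim H\le2$. From dimension three on, even convex compact sets are not.

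Theorem 3 treats $1<p\le2$ in dimension $d\ge3$. The compact sets are then never $p$-admissible. The convex compact sets are $p$-admissible exactly when $d<\infty$, $p<2$ and $p\le(d-1)/(d-2)$. So the critical exponent is attained in every finite dimension $d\ge4$, but not for $d=3$. The planar result comes from Theorem 1, a convergence theorem that holds simultaneously for all Lyapunov functions in a uniformly Lipschitz and semiconcave class of small entropy.

Venter's theorem extends those of Dvoretzky [10] and of Derman and Sacks [7]. Later versions are due to Robbins and Siegmund [14], Neri, Pischke and Powell [12], and Jiang and Xiao [11]. To our knowledge the target has always been fixed in advance. The closest result is that of Combettes and Pesquet ([6], Proposition 2.3). They obtain one null set for all centres in a non-random closed set, but each centre must satisfy their hypothesis almost surely. Our dimension threshold recalls the one for empirical processes indexed by convex sets [2], [9]. However, the planar theorem does not come from uniform convergence of the noise terms, as studied in [13], because that convergence can fail (Remark (i) after Theorem 2).

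**2. Preliminaries.** All targets are non-empty and compact. The inner product is $\langle\cdot,\cdot\rangle$, and $C$ denotes constants that may change from line to line. For a class $\mathcal F$ of functions on $H$, let $N(\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$, in the uniform metric, that cover $\mathcal F$. We shall use the condition

$$\sum_{k\ge1}\big(2^{-k}\log N(2^{-k})\big)^{1/2}<\infty. \tag{5}$$

It holds if $\log N(\varepsilon)=O(\varepsilon^{-a})$ for some $a<1$.

We quote two results of Bronshtein [3]. Uniformly bounded, uniformly Lipschitz convex functions on a compact interval have $\log N(\varepsilon)=O(\varepsilon^{-1/2})$. The convex compact subsets of a ball in $\mathbb R^3$ have $\log N(\varepsilon)=O(\varepsilon^{-1})$ in the Hausdorff metric $\delta$.

For $r>0$ write $s=(t-r)^+$ and $\phi(t)=\log(1+s^2)$. Then $0\le\phi'\le1$ and $t\phi'(t)\le r+2$. Both $|\phi''(t)|$, for $t\ne r$, and $\phi'(t)/t$ are at most $2/(1+s^2)$. Hence the gradient $\Gamma$ of $x\mapsto\phi(\|x\|)$ is bounded by 1 and is 2-Lipschitz, and its local Lipschitz constant at $x$ is $O((1+\|x\|)^{-2})$. Put

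$$f_{K,r}(x)=\phi(d_K(x))=\min_{y\in K}\phi(\|x-y\|). \tag{6}$$

This function is 1-Lipschitz, and $f_{K,r}-\|\cdot\|^2$ is concave, being a minimum of concave functions. With $K^r=\{d_K\le r\}$ we have $(d_K-r)^+=d_{K^r}$, so that

$$\|f_{K,r}-f_{L,r}\|_\infty\le\delta(K^r,L^r)\le\delta(K,L). \tag{7}$$

For any function $f$ we write $c_n(f)=f(T_n)-f(X_n)$.

LEMMA 1. *Let a path be driven towards $(K,\alpha)$, let $r^2>\alpha$, and put $f=f_{K,r}$, $c_n=c_n(f)$.*

(a) *We have $\sum c_n^+<\infty$.*

(b) *If $\sum|c_n|<\infty$ and $f(X_n)$ has a finite limit, then $\limsup d_K(X_n)\le r$.*

(c) *The assumptions of* (b) *hold if $f(X_{n+1})-f(T_n)\le w_n$, where $\sum w_n$ converges.*

PROOF. For large $n$, either $f(T_n)=0$ or $d_K(T_n)\le(1+\beta_n)d_K(X_n)$. Thus $c_n\le(r+2)\beta_n$, which gives (a).

Suppose the limit in (b) is positive. Then $d_K(X_n)$ and $d_K(T_n)$ tend to the same $t>r$, so the path is bounded and $\sum\gamma_n=\infty$. Since $\phi'(t)>0$, we have $d_K(T_n)^2-d_K(X_n)^2=O(|c_n|)$. Now (3) gives $\gamma_n=O(\beta_n+|c_n|)$, a contradiction.

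For (c), the sequence $f(X_n)-\sum_{j<n}(w_j+c_j^+)$ is bounded below and decreases by at least $c_n^-$ at step $n$. ∎

LEMMA 2. *Fix $r$ and a disc in $\mathbb R^2$. The functions $f_{K,r}$, with $K$ any compact subset of the disc, satisfy $\log N(\varepsilon)=O(\varepsilon^{-1/2})$.*

PROOF. Cover the disc by finitely many closed discs $D_i$ of radius $r/2$. The function $f_{K,r}$ is the minimum of the $f_{K\cap D_i,r}$ over the non-empty intersections. We may therefore assume that $K$ lies in the disc of radius $r/2$ about 0.

Then $K^r$ is star-shaped about 0. Its radius in the direction $e=(\cos\vartheta,\sin\vartheta)$ is

$$R_K(\vartheta)=\max_{y\in K}\Big[\langle y,e\rangle+\big(r^2-\|y\|^2+\langle y,e\rangle^2\big)^{1/2}\Big].$$

The bracket and its first two derivatives in $\vartheta$ are bounded uniformly in $y$. So the functions $R_K+C\vartheta^2$ are convex, uniformly bounded and uniformly Lipschitz on $[0,2\pi]$. As $\delta(K^r,L^r)\le\|R_K-R_L\|_\infty$, the lemma follows from (7) and [3]. ∎

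The next lemma replaces an unknown member of $\mathcal F$ by a mixture computed from the past. Its nested soft maximum is a dual form of the multiscale conditional entropy that Coester and Lee [5], building on [4], used for metrical task systems.

LEMMA 3. *Let $\mathcal F$ be a class of continuous functions that has diameter at most $1$ and satisfies* (5). *There are numbers $\Psi_n$ and functions $\bar f_n$, $n\ge0$, with the following properties. Each $\bar f_n$ is a convex combination of a fixed finite subset of $\mathcal F$. Its weights and $\Psi_n$ are continuous functions of $X_1,T_1,\dots,X_n,T_n$. On every path,*

$$\bar f_n(T_n)+\Psi_n\le\bar f_{n-1}(X_n)+\Psi_{n-1}-\tfrac16|\Psi_n-\Psi_{n-1}|+2^{1-n}, \tag{8}$$

$$\Psi_n\ge\sum_{j\le n}\big[\tfrac12c_j(f)^--\tfrac32c_j(f)^+\big]-C\qquad\text{for all }f\in\mathcal F. \tag{9}$$

PROOF. Write $N_k=N(2^{-k})$. Take successively finer partitions $\mathcal P_0=\{\mathcal F\},\mathcal P_1,\dots$ of $\mathcal F$ such that the cells of $\mathcal P_k$ have diameter at most $2^{-k}$ and each cell $A$ of $\mathcal P_{k-1}$ has $m(A)\le N_k$ children. Choose a member $f_A$ of every cell $A$. Put

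$$S=\sum_{k\ge1}2^{-k/2}(1+\log N_k)^{1/2},\qquad\lambda_k=12S\,2^{-k/2}(1+\log N_k)^{-1/2}.$$

Then

$$\sum2^{1-k}/\lambda_k=\tfrac16,\qquad\sum\lambda_k\log N_k\le12S^2. \tag{10}$$

Given a real function $G$ on $\mathcal P_n$, extend it to the coarser partitions by

$$G(A)=\lambda_k\log\Big(m(A)^{-1}\sum_{B\text{ child of }A}e^{G(B)/\lambda_k}\Big),\qquad A\in\mathcal P_{k-1}.$$

Let $\Psi(G)$ be the value at the root. By (10), $\Psi(G)\ge\max_{\mathcal P_n}G-12S^2$.

Let $M_G$ denote expectation for the chain of cells $A_0\supset\dots\supset A_n$ that moves from $A\in\mathcal P_{k-1}$ to a child $B$ with probability $m(A)^{-1}e^{(G(B)-G(A))/\lambda_k}$. For a function $g$ on $\mathcal P_n$ put $g_k=M_G[g(A_n)\mid A_k]$.

We differentiate with respect to $G$ in the direction $g$. By backward induction, the derivative of $G(A_k)$ is $g_k$. So the derivative of $\Psi$ is $M_Gg$, and that of the log-probability of the chain is $\sum_k(g_k-g_{k-1})/\lambda_k$. Let $e$ be a function on $\mathcal P_n$ that oscillates by at most $2^{1-k}$ within each cell of $\mathcal P_{k-1}$, for every $k\le n$. Conditional expectation is self-adjoint, so the derivative of $M_Ge$ is

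$$\sum_k\lambda_k^{-1}M_G[e(g_k-g_{k-1})]=\sum_k\lambda_k^{-1}M_G[g(e_k-e_{k-1})]\le\tfrac16M_G|g|. \tag{11}$$

Now let $G_0=0$. Given $G_{n-1}$, lift it to $\mathcal P_n$ by giving each child the value of its parent. For $B\in\mathcal P_n$ put $c(B)=c_n(f_B)$, and set

$$g=-c-\tfrac12|c|,\qquad G_n=G_{n-1}+g.$$

For $n\ge0$ define $\Psi_n=\Psi(G_n)$ and $\bar f_n=M_{G_n}f_{A_n}$. If $f\in B\in\mathcal P_j$, then $|c_j(f)-c_j(f_B)|\le2^{1-j}$. This gives (9) with $C=12S^2+3$.

Lifting leaves $\Psi_{n-1}$ and the law of $A_{n-1}$ unchanged, and so changes $\bar f_{n-1}$ by at most $2^{1-n}$. For $0\le t\le1$ put $G^t=G_{n-1}+tg$ and $e^t(B)=(1-t)f_B(X_n)+tf_B(T_n)$. By (11) and $|c|\ge\frac23|g|$,

$$\frac d{dt}\big[M_{G^t}e^t+\Psi(G^t)\big]\le M_{G^t}\big[c+\tfrac16|g|+g\big]\le-\tfrac16M_{G^t}|g|\le-\tfrac16\Big|\frac d{dt}\Psi(G^t)\Big|.$$

Integration gives (8). ∎

The counterexamples in finite dimension rest on an interpolation lemma. Hessians are measured in the Frobenius norm.

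LEMMA 4. *Let $\psi_1,\psi_2,\dots$ be smooth functions with compact support in $(-\frac12,\frac12)^m$, such that $|\nabla^2\psi_j|\le\frac12$ and $\sum_j\int|\nabla^2\psi_j|^2\le\frac1{100}$. There are reciprocals $h_j$ of even integers, as small as we please, with the following property.*

*Split the positive integers into consecutive blocks $I_j$ of length $h_j^{-m}/2$. For every sequence of signs $\sigma_n$ there are points $y_n\in[0,1]^m$ and functions $F_0,F_1,\dots$ and $F$, which vanish outside this cube and have $1$-Lipschitz gradients, such that for $n\in I_j$*

$$F(y_n)=F_{j-1}(y_n)+\sigma_nh_j^2\psi_j(0),\qquad\nabla F(y_n)=\nabla F_{j-1}(y_n)+\sigma_nh_j\nabla\psi_j(0). \tag{12}$$

*Moreover, $F_{j-1}$ and the $y_n$, $n\in I_j$, depend only on the signs in earlier blocks.*

PROOF. Start with $F_0=0$. Suppose that $F_{j-1}$ is smooth, that $|\nabla^2F_{j-1}|\le1$, and that

$$\int|\nabla^2F_{j-1}|^2\le\sum_{i<j}\Big(\int|\nabla^2\psi_i|^2+\frac{2^{-i}}{100}\Big)\le\frac1{50}.$$

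Only finitely many signs have been used so far. Hence "small $h$" below can be taken uniformly over them.

The set where $|\nabla^2F_{j-1}|>\frac14$ has measure less than $\frac13$. Divide the cube into closed cells of side $h$. For small $h$, every cell on which $|\nabla^2F_{j-1}|$ somewhere exceeds $\frac12$ lies in that set, and the cells containing earlier points $y_n$ have total measure less than $\frac16$. So we can select $h^{-m}/2$ cells of neither kind. Let $y_n$, $n\in I_j$, be their centres, and put

$$F_j=F_{j-1}+G,\qquad G(y)=\sum_{n\in I_j}\sigma_nh^2\psi_j((y-y_n)/h).$$

Then $|\nabla^2F_j|\le1$ and $\int|\nabla^2G|^2\le\int|\nabla^2\psi_j|^2$. After integration by parts, the cross term in $\int|\nabla^2F_j|^2$ is $2\int G\,\Delta^2F_{j-1}=O(h^2)$. A small $h=h_j$ therefore continues the induction, and also makes $\|G\|_{C^1}\le2^{-j}$.

Let $F$ be the limit of the $F_j$ in $C^1$. Each later increment vanishes near $y_n$, so (12) holds. ∎

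Note that all the gradients in Lemma 4 have norm at most 1.

The last lemma is needed only for the positive part of Theorem 3. For convex $K$, let $\Pi_K$ be the nearest-point map and put $v_K(x)=\Gamma(x-\Pi_Kx)$. The proof combines Dudley's description of a convex set by projections from a sphere [8] with chaining by relative entropy, as in Audibert and Bousquet [1].

LEMMA 5. *Let $H=\mathbb R^d$, $d\ge3$, and suppose that $1<p<2$ and $p\le(d-1)/(d-2)$. Let $\mathcal C$ consist of the convex compact subsets of $\{\|x\|\le\frac12\}$. If $T_j$ is $\mathcal B_j$-measurable, $V_j$ is $\mathcal B_{j+1}$-measurable and $E[V_j\mid\mathcal B_j]=0$, then*

$$E\sup_{K\in\mathcal C}\sup_n\Big|\sum_{j\le n}\langle v_K(T_j),V_j\rangle\Big|\le C\Big(\sum E\|V_j\|^p\Big)^{1/p}, \tag{13}$$

*where $C$ depends only on $d,p,r$.*

PROOF. The supremum is measurable, since $v_K(x)$ is continuous in $K$. Put $m=d-1$, $q=p/(p-1)$ and $b=(q-2)/2$. Then $q\ge m$ and $b>0$. For $k\ge0$ write $h=2^{-k}$, and let $\mathbb S_k$ be a maximal $h$-separated subset of the unit sphere $\mathbb S$.

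*Step 1: a random code for $K$.* Expand $\Pi_K|_{\mathbb S}=\sum a_iY_i$ in orthonormal spherical harmonics, where $a_i\in\mathbb R^d$ and $Y_i$ has degree $\ell_i-1$. Let $\tau_i\le e^{-h^2(\ell_i-1)^2}$ be the multipliers of the heat semigroup at time $h^2$. Since $\Pi_K$ is bounded and 1-Lipschitz, $\sum\ell_i^2\|a_i\|^2\le C$, and $\sum\tau_ia_iY_i$ is uniformly within $Ch$ of $\Pi_K$ on $\mathbb S$.

With independent standard normal vectors $Z_i$, put

$$Q(z)=\sum_i\tau_i(a_i+s_iZ_i)Y_i(z),\quad z\in\mathbb S_k,\qquad s_i^2=h^q\ell_i^{-2}\max\big(h\ell_i,(h\ell_i)^{-1}\big)^b.$$

Let $\rho_{k,K}$ be the law of $Q$, and let $\pi_k=\rho_{k,\{0\}}$. The relative entropy $\mathrm{KL}(\rho_{k,K}|\pi_k)$ is at most $\frac12\sum\|a_i\|^2/s_i^2$. Summing over $k$ first, we obtain

$$\sum_k2^{-kq}\,\mathrm{KL}(\rho_{k,K}|\pi_k)\le C\sum_i\ell_i^2\|a_i\|^2\le C. \tag{14}$$

By the addition formula, $\sum_{\ell_i=\ell}Y_i(z)^2\le C\ell^{m-1}\le C\ell^{q-1}$. So each coordinate of $Q(z)$ has variance at most

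$$Ch^3\sum_{\ell\ge1}(h\ell)^{q-3}\max\big(h\ell,(h\ell)^{-1}\big)^be^{-2h^2(\ell-1)^2}\le Ch^2,$$

because $q-3-b>-1$. As $Q(z)$ is normal, it follows that

$$\int\|Q(z)-\Pi_Kz\|^{4m}\,d\rho_{k,K}\le Ch^{4m}. \tag{15}$$

*Step 2: decoding at a point $x$.* For $x\notin K$, let $z_K$ be the point where the ray from $\Pi_Kx$ through $x$ meets $\mathbb S$. For $x\in K$, let $z_K$ be a fixed point of $\mathbb S$. For $K,L\in\mathcal C$ and $D=\|\Pi_Kx-\Pi_Lx\|$ we have

$$\begin{aligned}\|v_K(x)-v_L(x)\|&\le CD(1+\|x\|)^{-2},\\ D&\le2(1+\|x\|)\,\|\Pi_Kz_K-\Pi_Lz_K\|&&\text{if }x\notin K,\\ \|z_K-z_L\|&\le CD&&\text{if }d_K(x)>r.\end{aligned} \tag{16}$$

The first line is the local Lipschitz bound for $\Gamma$. For the second, write $z=z_K$ and $x=\Pi_Kz+t(z-\Pi_Kz)$, where $0<t\le1+2\|x\|$. The point $x'=\Pi_Lz+t(z-\Pi_Lz)$ has $\Pi_Lx'=\Pi_Lz$, so

$$D\le\|\Pi_Kz-\Pi_Lz\|+\|x-x'\|=(1+|1-t|)\,\|\Pi_Kz-\Pi_Lz\|.$$

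For the third, if $x\in L$ then $D>r$. Otherwise the two rays start at distance $D$ from each other in the ball of radius $\frac12$, and their directions differ by at most $2D/r$.

Define

$$J_L=\max_{z\in\mathbb S_k}\|Q(z)-\Pi_Lz\|\,(1+\|z-z_L\|/h)^{-1/2}.$$

We claim that, whatever the value of $Q$,

$$\|v_K(x)-v_L(x)\|\le C\big(h+(J_K+J_L)^2/h\big). \tag{17}$$

Both vectors vanish unless $d_K(x)$ or $d_L(x)$ exceeds $r$, so by symmetry let $d_K(x)>r$. Compare $\Pi_K$ and $\Pi_L$ with $Q$ at a point of $\mathbb S_k$ within $h$ of $z_K$. The last two lines of (16) give

$$h+D\le C(1+\|x\|)(h+J_K+J_L)(1+D/h)^{1/2}.$$

Solving for $h+D$ and using the first line of (16) proves (17).

By the Arzelà–Ascoli theorem there is a finite family $\mathcal C_k\subset\mathcal C$ such that every $K\in\mathcal C$ has a $K'\in\mathcal C_k$ with $\|\Pi_K-\Pi_{K'}\|\le h$ on $\mathbb S$. By (16), $\|v_K-v_{K'}\|\le Ch$ everywhere. Put $w_k(Q,x)=v_L(x)$, where $L$ is the first member of $\mathcal C_k$ minimizing $J_L$. This is a measurable function that does not depend on $K$.

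By (17), $\|w_k(Q,x)-v_K(x)\|\le C(h+J_{K'}^2/h)$. By (15),

$$\int J_{K'}^{4m}\,d\rho_{k,K}\le Ch^{4m}\sum_{z\in\mathbb S_k}(1+\|z-z_{K'}\|/h)^{-2m}\le Ch^{4m}.$$

Therefore

$$\int\|w_k(Q,x)-v_K(x)\|^2\,d\rho_{k,K}\le C4^{-k}\qquad\text{for all }x\text{ and }K. \tag{18}$$

*Step 3: chaining.* Put $w_{-1}=0$, with a trivial code at level $-1$. Fix $k\ge0$, and let

$$\lambda=2^{-kq},\qquad\pi=\pi_k\otimes\pi_{k-1},\qquad\rho=\rho_{k,K}\otimes\rho_{k-1,K},$$

$$\xi_j(Q,Q')=\lambda^{-1}\langle w_k(Q,T_j)-w_{k-1}(Q',T_j),V_j\rangle.$$

Let $E_j$ denote integration against a regular conditional law of $V_j$ given $\mathcal B_j$. The function $\eta(t)=\min(t^2,|t|)$ satisfies $e^{t-\eta(t)}\le1+t+\eta(t)$. Hence

$$\int\exp\sum_{j\le n}\big[\xi_j-\eta(\xi_j)-E_j\eta(\xi_j)\big]\,d\pi$$

is a positive supermartingale starting at 1. By the maximal inequality, the logarithm $R_k$ of its supremum has $ER_k\le1$. The inequality $\int g\,d\rho\le\mathrm{KL}(\rho|\pi)+\log\int e^g\,d\pi$ now gives, for all $K$ and $n$ at once,

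$$\lambda\sum_{j\le n}\int\xi_j\,d\rho\le\lambda\,\mathrm{KL}(\rho|\pi)+\lambda R_k+\lambda\sum_{j\le n}\int\big[\eta(\xi_j)+E_j\eta(\xi_j)\big]\,d\rho. \tag{19}$$

By (18),

$$\lambda\int\eta(\xi_j)\,d\rho\le C\min\big(2^{k(q-2)}\|V_j\|^2,\ 2^{-k}\|V_j\|\big).$$

As $q>2$, the sum of the right side over $k$ is at most $C\|V_j\|^p$. Now sum (19) over $k$. The left side telescopes, by (18), and (14) yields

$$\sum_{j\le n}\langle v_K(T_j),V_j\rangle\le C+\sum_k2^{-kq}R_k+C\sum_j\big(\|V_j\|^p+E_j\|V_j\|^p\big).$$

The right side is free of $K$ and $n$. Applying this to $V_j$ and to $-V_j$ proves (13) when $\sum E\|V_j\|^p=1$. The general case follows by homogeneity. ∎

**3. Main results.**

THEOREM 1. *Let $\mathcal F$ be a class of non-negative $1$-Lipschitz functions $f$ on $H$ with $f-\|\cdot\|^2$ concave, and suppose that $\mathcal F$ satisfies* (5). *For every $2$-process the following holds almost surely. For all $f\in\mathcal F$ with $\sum c_n(f)^+<\infty$, we have $\sum|c_n(f)|<\infty$, and $f(X_n)$ has a finite limit.*

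PROOF. For each $i\ge1$, cover $\mathcal F$ by finitely many subclasses of diameter at most $2^{-i}$. There are countably many subclasses in all. Fix one, say $\mathcal F'$, and apply Lemma 3 to it.

Put $D_n=\bar f_n(X_{n+1})-\bar f_n(T_n)$, so that $|D_n|\le\|U_n\|$. The function $u\mapsto\bar f_n(T_n+u)-\|u\|^2$ is concave and is determined by $\mathcal B_n$. Jensen's inequality gives

$$E[D_n\mid\mathcal B_n]\le\|E[U_n\mid\mathcal B_n]\|+E[\|U_n\|^2\mid\mathcal B_n].$$

The right side is almost surely summable, and $\sum(D_n-E[D_n\mid\mathcal B_n])$ is an $L^2$-bounded martingale. So outside a null set depending only on $\mathcal F'$, we have $D_n+2^{1-n}\le W_n$ with $\sum W_n$ convergent. By (8), the sequence $Y_n=\bar f_{n-1}(X_n)+\Psi_{n-1}$ satisfies

$$Y_{n+1}\le Y_n-\tfrac16|\Psi_n-\Psi_{n-1}|+W_n. \tag{20}$$

Fix a path outside all these null sets, and let $f\in\mathcal F'$ have $\sum c_n(f)^+<\infty$. By (9), $\Psi_n$ is bounded below, and therefore so is $Y_n$. It follows from (20) that $Y_n$ converges and that $\sum|\Psi_n-\Psi_{n-1}|<\infty$. Thus $\Psi_n$ and $\bar f_{n-1}(X_n)$ both converge.

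A second use of (9) gives $\sum c_n(f)^-<\infty$. Finally, $f(X_n)$ stays within $2^{-i}$ of the convergent sequence $\bar f_{n-1}(X_n)$. Since $f$ belongs to one of the subclasses for every $i$, the sequence $f(X_n)$ converges. ∎

REMARK. For a single function this is a case of the Robbins–Siegmund theorem [14]. Together with Lemma 1, that case shows that any one fixed compact set is a valid target in any $H$. The failures below are thus due to hindsight alone.

THEOREM 2. (a) *The one-point sets are $2$-admissible in every $H$.*

(b) *The finite sets are $2$-admissible if $\dim H<\infty$. If $\dim H=\infty$, the two-point sets are not $p$-admissible for any $p\in(1,2]$.*

(c) *The compact sets are $2$-admissible if $\dim H\le2$. If $\dim H\ge3$, the convex compact sets are not $2$-admissible.*

PROOF. (a) Put $M_n=1+\max_{j\le n}\|T_j\|$. By (2) and martingale convergence, the series $\sum\|U_n\|^2$, $\sum U_n$ and $\sum\langle T_n,U_n\rangle/M_n$ converge almost surely. Fix such a path, driven towards $(\{\theta\},\alpha)$. Put

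$$b_n=\prod_{j\ge n}(1+\beta_j),\qquad x_n=b_n\|X_n-\theta\|^2,\qquad w_n=b_{n+1}\big(2\langle T_n-\theta,U_n\rangle+\|U_n\|^2\big).$$

The sequences $M_n$ and $b_n$ are monotone. Summation by parts therefore gives $|\sum_{j=i}^nw_j|\le\varepsilon_lM_n$ for $l\le i\le n$, where $\varepsilon_l\to0$. For large $l$ and $n\ge l$, (3) gives $x_{n+1}\le\max[b_l\alpha,\ x_n-\gamma_n]+w_n$. By iteration,

$$x_{n+1}\le\max\Big[b_l\alpha,\ x_l-\sum_{j=l}^n\gamma_j\Big]+\varepsilon_lM_n.$$

Hence $\|T_n\|=O(M_n^{1/2})$, which forces $M_n$ to be bounded. Then $\sum\gamma_n=\infty$, and letting first $n$ and then $l$ tend to infinity proves (4).

*The positive parts of* (b) *and* (c). By Theorem 1 and Lemma 1, a family $\mathcal K$ is 2-admissible if $\{f_{K,r}:K\in\mathcal K\}$ satisfies (5) for every rational $r>0$. A countable union of admissible families is admissible. In finite dimension, the sets of at most $k$ points in a fixed ball give $\log N(\varepsilon)=O(\log(1/\varepsilon))$, by (7). The compact subsets of a disc are covered by Lemma 2, and the line embeds in the plane.

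In all the counterexamples, the $\sigma_n$ are independent fair signs, $\mathcal B_n$ is generated by $\sigma_1,\dots,\sigma_{n-1}$, and $X_1=0$. A counterexample in a subspace is also one in $H$.

*The negative part of* (b). With $e_0,e_1,\dots$ orthonormal, put

$$T_n=e_n,\qquad U_n=-\sigma_ne_0/n,\qquad\theta=e_0+\sum_{n\ge1}\sigma_ne_n/n,\qquad K=\{\theta,-\theta\}.$$

Then $d_K(x)^2=\|x\|^2+\|\theta\|^2-2|\langle x,\theta\rangle|$ and $\langle X_{n+1},\theta\rangle=0$. For $n\ge2$ we obtain $d_K(T_n)^2\le d_K(X_n)^2-2/n$ and $d_K(X_n)^2\ge2$. Every path is driven towards $(K,1)$, and none satisfies (4).

*The negative part of* (c). For later use we work in $\mathbb R^m\times\mathbb R$ with any $m\ge2$ and $1<p\le2$, and put $q=p/(p-1)$. Apply Lemma 4 with $\psi_j(0)=0$ and $\nabla\psi_j(0)=a_je_1$, where $a_j>0$. Let $\kappa=1/(10m)$ and $V(y)=\kappa(\|y\|^2+F(y))$. For $n\in I_j$ put

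$$g_n=a_jh_j,\qquad s_n^0=\kappa\big(2y_n+\nabla F_{j-1}(y_n)\big),\qquad s_n=\nabla V(y_n)=s_n^0+\kappa\sigma_ng_ne_1.$$

Both slopes have norm at most 1. With constants $u_n\ge0$, define

$$T_n=(y_n,V(y_n)),\qquad U_n=\sigma_nu_n\big(e_1,\langle s_n^0,e_1\rangle\big),\qquad\nu_n=\frac{(s_n,-1)}{(1+\|s_n\|^2)^{1/2}}.$$

By (12), $T_n$ and $s_n^0$ are $\mathcal B_n$-measurable. So this is a $p$-process whenever $\sum u_n^p<\infty$. Let $K$ be the closed convex hull of the bounded set of points $T_n-\nu_n$.

The function $V$ is $\kappa$-strongly convex, its gradient is $3\kappa$-Lipschitz, and $\|\nu_n-\nu_l\|\le\|s_n-s_l\|$. Hence for all $n$ and $l$,

$$\langle T_n-T_l,\nu_n\rangle\ge\frac\kappa{2\sqrt2}\|y_n-y_l\|^2\ge\frac92\kappa^2\|y_n-y_l\|^2\ge\frac12\|\nu_n-\nu_l\|^2=1-\langle\nu_l,\nu_n\rangle.$$

Thus $K$ lies in the half-space $\{x:\langle x-T_n,\nu_n\rangle\le-1\}$. It also contains $T_n-\nu_n$, so

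$$d_K(T_n)=1,\qquad d_K(X_{n+1})\ge1+\langle U_n,\nu_n\rangle\ge1+\kappa u_ng_n/\sqrt2.$$

Therefore (3) holds with $\beta_n=0$ and $\gamma_{n+1}=\kappa u_ng_n$, while (4) fails for every $\alpha<1$. By the converse of Hölder's inequality, we can arrange $\sum u_n^p<\infty$ and $\sum\gamma_n=\infty$ provided that

$$\sum_ng_n^q=\tfrac12\sum_ja_j^qh_j^{q-m}=\infty. \tag{21}$$

It remains to achieve (21) for $m=q=2$, where it reads $\sum a_j^2=\infty$. We use the logarithmic cut-off which shows that points in the plane have zero capacity. Let $\chi$ be smooth, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. For $t\ge1$ put

$$\zeta_t(y)=\langle y,e_1\rangle\,\chi\big(t^{-1}\log(1/\|y\|)\big),\qquad\zeta_t(0)=0.$$

This function is smooth, is supported in $\{\|y\|\le e^{-1}\}$, and has $\nabla\zeta_t(0)=e_1$. Its Hessian is at most $C/(t\|y\|)$ on the annulus $e^{-2t}\le\|y\|\le e^{-t}$ and vanishes elsewhere. Hence $\int|\nabla^2\zeta_t|^2\le C/t$.

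For each $i\ge1$ choose $t_i$ making this integral at most $2^{-i}/100$, and then an integer $k_i\ge2\sup|\nabla^2\zeta_{t_i}|$. Form the sequence $\{\psi_j\}$ by listing $\zeta_{t_i}/k_i$ exactly $k_i^2$ times, for $i=1,2,\dots$. The hypotheses of Lemma 4 hold, and each $i$ contributes 1 to $\sum a_j^2$. ∎

REMARKS. (i) In the plane, the accumulated effect of the noise on $d_K$ can be infinite for a suitably chosen $K$. During the $i$th block of $64^i$ steps, let $T_n=(2^{-i},0)$ and $U_n=(0,\sigma_n8^{-i}/i)$. This is a 2-process. Let $S_i$ be the sum of the signs in the block, and let $K$ be the closure of the set of points $(2^{-i},-\operatorname{sgn}S_i)$, with $\operatorname{sgn}0=1$. For large $i$, the block contributes $8^{-i}|S_i|/i$ to $\sum[d_K(X_{n+1})-d_K(T_n)]$, so this series diverges almost surely. The planar theorem thus depends on using (3) to restrict the possible targets, which is what Lemma 3 does.

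(ii) The entropy exponent in Theorem 1 is sharp. The theorem applies whenever $\log N(\varepsilon)=O(\varepsilon^{-a})$ with $a<1$. By (7) and [3], the convex subsets of a ball in $\mathbb R^3$ give a class with $a=1$. By Lemma 1 and the example above, the conclusion fails for that class when $r<1$ and the ball is large enough.

THEOREM 3. *Let $d=\dim H\ge3$ and $1<p\le2$.*

(a) *The compact sets are not $p$-admissible. There is a counterexample whose noise terms are independent, symmetric and parallel to a fixed line.*

(b) *The convex compact sets are $p$-admissible if and only if $d<\infty$, $p<2$ and $p\le(d-1)/(d-2)$.*

PROOF. (a) Apply Lemma 4 with $m=2$ and $\psi_j=\psi/j$, where $\psi$ is a sufficiently small smooth bump with $\psi(0)>0$. For $n\in I_j$ put $u_n=\psi(0)h_j^2/j$. Then $\sum u_n=\infty$, while $\sum u_n^p<\infty$ for every $p>1$. In $\mathbb R^2\times\mathbb R$ let

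$$T_n=(y_n,F_{j-1}(y_n)),\qquad U_n=\sigma_nu_ne_3.$$

By (12), $X_{n+1}$ lies on the graph of $F$. Let $\nu_n$ be the upward unit normal there, and let $K$ be the closure of the set of points $X_{n+1}\pm\nu_n$.

Since $\nabla F$ is 1-Lipschitz,

$$2|\langle X_{l+1}-X_{n+1},\nu_n\rangle|\le\|y_l-y_n\|^2\le\|X_{l+1}-X_{n+1}\|^2.$$

So $X_{l+1}$ is at distance at least 1 from each $X_{n+1}\pm\nu_n$, and $d_K(X_{l+1})=1$ for all $l\ge1$. On the other hand $\langle\nu_n,e_3\rangle\ge2^{-1/2}$. Comparing $T_n$ with $X_{n+1}-\sigma_n\nu_n$ gives, for large $n$,

$$d_K(T_n)^2\le\|\nu_n-u_ne_3\|^2\le1-u_n.$$

Thus (3) holds with $\beta_n=0$ and $\gamma_n=u_n$, and (4) fails for $\alpha<1$.

(b) The case $p=2$ is excluded by Theorem 2(c). Suppose that $d=\infty$ or $p>(d-1)/(d-2)$. Then there is an integer $m$ with $q=p/(p-1)<m\le d-1$. In the convex construction above, take for the $\psi_j$ sufficiently small multiples of a fixed bump with value 0 and gradient $e_1$ at the origin. Then choose $h_j$ so that $h_j^{m-q}\le a_j^q$. This gives (21), so the convex sets are not $p$-admissible.

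Conversely, let the three conditions hold. Admissibility is preserved by dilations and countable unions, so it suffices to treat the family $\mathcal C$ of Lemma 5. Fix a rational $r>0$ and put $V_j=U_j-E[U_j\mid\mathcal B_j]$. Apply (13) with the terms $j<l$ replaced by zero. The resulting suprema tend to 0 in mean as $l\to\infty$, and hence almost surely along a subsequence.

In view of (2), the series $\sum\langle v_K(T_n),U_n\rangle$ therefore converges for all $K\in\mathcal C$, outside a single null set. Also $\sum\|U_n\|^2<\infty$ almost surely, since $p\le2$. By (6),

$$f_{K,r}(X_{n+1})\le\phi(\|T_n+U_n-\Pi_KT_n\|)\le f_{K,r}(T_n)+\langle v_K(T_n),U_n\rangle+\|U_n\|^2.$$

Lemma 1, applied with rational $r$ decreasing to $\alpha^{1/2}$, completes the proof. ∎

REMARK. For $p=1$ every family of compact sets is admissible, by Lemma 1 with $w_n=\|U_n\|$.

**4. Concluding remarks.** Venter imposes his inequality on the transformations at all arguments, whereas (3) concerns only the realized path. Our counterexamples can be put in the stronger form. Let the $n$th transformation take the value $T_n(\omega)$ when $x_n=X_n(\omega)$, and a value in $K(\omega)$ otherwise. The inequality then holds at all arguments, with $\beta_n=0$ and with $\gamma_n$ and the starting index non-random.

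Boundedness of the target cannot be dropped, even on the line. With $T_n=4n$, $U_n=\sigma_n/n$ and $K=\{4n-\sigma_n:n\ge1\}$, we have $d_K(T_n)=1$ and $d_K(X_{n+1})=1+1/n$.

All our results concern almost sure attraction. We have not considered the mean square statement of [15], Theorem 2. Nor have we decided whether the convex counterexample in $\mathbb R^3$, whose noise is a martingale difference sequence, can be realized with independent noise.

**REFERENCES**

[1] Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *J. Mach. Learn. Res.* **8** 863–889.

[2] Bolthausen, E. (1978). Weak convergence of an empirical process indexed by the closed convex subsets of $I^2$. *Z. Wahrsch. Verw. Gebiete* **43** 173–181.

[3] Bronshtein, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.* **17** 393–398.

[4] Bubeck, S., Cohen, M. B., Lee, J. R. and Lee, Y. T. (2019). Metrical task systems on trees via mirror descent and unfair gluing. *Proc. 30th ACM–SIAM Symp. Discrete Algorithms* 89–97.

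[5] Coester, C. and Lee, J. R. (2019). Pure entropic regularization for metrical task systems. arXiv:1906.04270.

[6] Combettes, P. L. and Pesquet, J.-C. (2015). Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM J. Optim.* **25** 1221–1248.

[7] Derman, C. and Sacks, J. (1959). On Dvoretzky's stochastic approximation theorem. *Ann. Math. Statist.* **30** 601–605.

[8] Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10** 227–236.

[9] Dudley, R. M. (1979). Lower layers in $\mathbb R^2$ and convex sets in $\mathbb R^3$ are not GB classes. *Lecture Notes in Math.* **709** 97–102.

[10] Dvoretzky, A. (1956). On stochastic approximation. *Proc. Third Berkeley Symp. Math. Statist. Prob.* **1** 39–55.

[11] Jiang, T. and Xiao, L. (2026). Second-moment stochastic approximation methods. arXiv:2609.36600.

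[12] Neri, M., Pischke, N. and Powell, T. (2025). An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation. arXiv:2504.12922.

[13] Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* **161** 111–153.

[14] Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics* 233–257. Academic Press, New York.

[15] Venter, J. H. (1966). On Dvoretzky stochastic approximation theorems. *Ann. Math. Statist.* **37** 1534–1544.
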